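# When Does a Peer-to-Peer System Need Money?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A peer-to-peer system is an excludable public good built from what its members contribute. Contributions made in kind cannot be negative, and they must add up to the cost of the system actually built. The known ways of balancing the budget of an optimal mechanism use side payments and guarantee only the second property. We ask how much expected social welfare is lost without side payments. There are n peers with independent, identically distributed preference parameters. A quantity Q has utility proportional to $Q^\alpha$ and cost proportional to $Q^\beta$, with $\alpha<\beta$, and the incentive and participation constraints are Bayesian. If the hazard rate is nondecreasing, nothing is lost. We prove this for every n when $\beta\ge2\alpha$, and otherwise for all n above a threshold depending only on $\alpha/\beta$. Over all distributions with a positive continuous density, the greatest factor by which money can increase welfare is $(\kappa+o(1))(\ln n)^{\alpha/\beta}$, where $\kappa=\max_{t>0}(1-e^{-t})t^{-\alpha/\beta}$. The worst case over regular distributions has the same order.**

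***Index Terms*—Budget balance, cost sharing, excludable public goods, mechanism design, payments in kind, peer-to-peer (P2P).**

## I. Introduction

Members of a peer-to-peer (P2P) system usually pay for it with files, storage or bandwidth. Would they be better off if they could also pay one another in cash? If so, by how much, and what would the cash be used for? We study these questions in the public good model of Courcoubetis and Weber [1].

Two results of [1] frame the problem. The first is that a fixed fee, which can be paid in kind, obtains the optimal expected social welfare up to a factor $1+O(1/n)$. The second is that the optimal mechanism, which covers its cost on average, can be modified to cover it in every state without charging excluded peers. The modification may require some peers to make negative payments, and footnote 6 of [1] gives a payment schedule for which this is unavoidable. A peer cannot supply a negative number of files. So the first result gives near optimality without money, and the second gives exact optimality with money. Neither says whether the optimum needs money, since the schedule in that footnote is not derived from an optimal mechanism.

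The answer depends on the tail of the preference distribution. Suppose the hazard rate is nondecreasing. We show that the cost of the optimal system can be divided among the peers who use it, state by state, in nonnegative shares that leave all incentives unchanged. This holds for any number of peers if the cost exponent is at least twice the utility exponent, as in the worked example of [1]. For other exponents it holds once $n$ exceeds a threshold that does not depend on the distribution.

With heavier tails money can matter a great deal. A planner can make a large profit on the rare occasions when a very keen peer is present, and spend it on a better system for everyone on the other occasions. Side payments permit this even if the budget must balance in every state. Payments in kind do not. We find the worst-case factor that is lost as $n\to\infty$, including its leading constant.

Section II describes the model. Section III treats the cases in which nothing is lost and gives a numerical example. Section IV treats the worst case, and Section V concludes. Proofs are in the appendices.

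### A. Related Work

The optimal mechanism and its behavior for large $n$ are studied by Hellwig [2], Norman [3], and in [1]. The passage from ex-ante to ex-post budget balance is found in Cramton *et al.* [4] and, for general independent types, in Börgers and Norman [5]. These results and Theorem 3 of [1] are the closest to ours. None of them restricts the signs of payments.

Madsen and Shmaya [6] design mechanisms with contributions in kind for a continuum of agents. Their planner faces no uncertainty about aggregate preferences, which is the source of our problem. Laussel and Palfrey [7] and Barbieri and Malueg [8] study the efficiency of contribution games for an indivisible, nonexcludable good. Gresik [9] asks a question of the same type as ours in bilateral trade, with ex-post individual rationality as the added constraint. Kuzmics and Steg [10] study ex-post budget balance for a binary public good under dominant strategies.

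Dobzinski *et al.* [11] and Fu *et al.* [12] prove logarithmic bounds on the inefficiency caused by having to recover costs. Their benchmark is the first best, and the Bayesian mechanisms of [12] recover cost in expectation. Our benchmark already recovers cost in expectation, so we measure a further loss. Our worst-case distributions are modifications of their equal-revenue examples.

We use Myerson's characterization of incentive compatibility [13], Clarke's tax [14], the revenue curves of Bulow and Roberts [15], and a variant of the provision-point game of Bagnoli and Lipman [16]. Lemma 2 adapts Border's theorem on reduced-form auctions [17].

## II. A Model With Payments in Kind

There are $n\ge2$ peers. Their private preference parameters $\theta_1,\dots,\theta_n$ are independent samples from a known distribution $F$. Throughout, $F$ belongs to the class $\mathcal F$ of distributions with a continuous, strictly positive density $f$ on $[0,1]$. Write
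$$H(\theta)=\frac{1-F(\theta)}{f(\theta)},\qquad g(\theta)=\theta-H(\theta).$$
We call $F$ *regular* if $g$ is nondecreasing. It has a *monotone hazard rate* (MHR) if $H$ is nonincreasing, which implies regularity.

A system of size $Q$ costs $c(n,Q)$ and is worth $\theta_iu(Q)$ to peer $i$ if he is admitted. As in Assumption 1 of [1], we suppose the following throughout.

*Assumption 1:* $u(Q)=u_0Q^\alpha$ and $c(n,Q)=c_nQ^\beta$, where $u_0,c_n>0$, $0<\alpha\le1\le\beta$ and $\alpha<\beta$.

Define
$$\rho=\frac\alpha\beta,\qquad \gamma=\frac1{1-\rho},\qquad k=\gamma-1=\gamma\rho .$$
We describe the system by its quality $q=u(Q)$. By choosing the unit in which utility and cost are measured, we may take the cost to be $C(q)=\rho q^{1/\rho}$. For $y\ge0$,
$$\xi(y)=\max_{q\ge0}\{yq-C(q)\}=y^\gamma/\gamma, \tag{1}$$
and the maximum is at $q=y^k$. Multiplying all preference parameters by $s$, qualities by $s^k$ and payments by $s^\gamma$ gives an equivalent problem. We may therefore rescale $[0,1]$ when convenient.

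A mechanism maps declared parameters, possibly at random, to a quality $q$, admission decisions $\pi_i\in\{0,1\}$ and payments $x_i$. Put $V_i(\theta)=E[\pi_iq\mid\theta_i=\theta]$ and $P_i(\theta)=E[x_i\mid\theta_i=\theta]$, which are assumed finite. The mechanism is *admissible* if it is incentive compatible and individually rational, that is,
$$\theta V_i(\theta)-P_i(\theta)\ge\max\{0,\ \theta V_i(\theta')-P_i(\theta')\}\quad\text{for all } i,\theta,\theta'.$$
Its expected social welfare is $E[q\sum_i\pi_i\theta_i-C(q)]$.

Let $\Phi_n(F)$ be the supremum of welfare over admissible mechanisms with
$$E\sum_ix_i\ge E\,C(q). \tag{2}$$
This is the second-best welfare of [1]. By [1] and [5], it is unchanged if the cost must be covered in every state, provided payments may have either sign.

We say that a mechanism is *paid for in kind* if every outcome satisfies
$$x_i\ge0,\qquad \sum_ix_i=C(q),\qquad x_i=0\ \text{ whenever }\pi_i=0. \tag{3}$$
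Let $\Psi_n(F)$ be the supremum of welfare over admissible mechanisms satisfying (3). The ratio $\Phi_n/\Psi_n\ge1$ measures the value of money.

By [13], or Appendix I of [1], an admissible mechanism has $V_i$ nondecreasing and
$$P_i(\theta)\le\theta V_i(\theta)-\int_0^\theta V_i(s)\,ds,\qquad EP_i(\theta_i)\le E[g(\theta_i)V_i(\theta_i)]. \tag{4}$$
Conversely, if each $V_i$ is nondecreasing and the first relation is an equality, then the mechanism is admissible and the second relation is also an equality.

The next lemma is the Lagrangian solution of [1] and [3]. A short proof is in Appendix I.

*Lemma 1:* Suppose $F$ is regular. There is a $\mu\in(0,1)$ such that $\Phi_n$ is attained by
$$a_i=a(\theta_i)=(\theta_i-\mu H(\theta_i))^+,\qquad \pi_i=1\{a_i>0\},\qquad q=\Big(\sum_ia_i\Big)^k, \tag{5}$$
with equality in (2) and (4).

For this mechanism we write $V$ and $P$ for the common functions $V_i$ and $P_i$. We put $A=\sum_ia_i$ and $B_i=A-a_i$, and write $c=\rho A^\gamma$ for the realized cost. Peer $i$ is admitted exactly when $\theta_i>\bar\theta$, where $\bar\theta=\mu H(\bar\theta)$.

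## III. An Optimal Mechanism Without Money

### A. A Scheme of Unequal Contributions

We wish to divide $c$ among the admitted peers so that a peer with parameter $\theta$ expects to pay $P(\theta)$. There is one obvious obstacle. Peers with parameters in a set $S$ cannot together pay more than the cost incurred when at least one of them is present. Appendix II shows that there is no other obstacle.

*Lemma 2:* Suppose $F$ is regular. The allocation (5) can be combined with payments that satisfy (3) and have $P_i=P$ for all $i$ if and only if, for every Borel set $S\subseteq(\bar\theta,1]$,
$$nE\big[P(\theta_1)1\{\theta_1\in S\}\big]\le E\big[c\,1\{\theta_i\in S\text{ for some }i\}\big]. \tag{6}$$

Our first main result is proved in Appendix III.

***Theorem 1:*** *Suppose Assumption 1 holds and $F\in\mathcal F$. The optimal mechanism (5) can be paid for in kind, and so $\Psi_n(F)=\Phi_n(F)$, in each of the following cases.*

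*(a) $F$ is MHR, $\beta\ge2\alpha$, and $n\ge2$ is arbitrary.*

*(b) $F$ is MHR and $n\ge n_0$, where $n_0$ depends only on $\alpha/\beta$.*

*(c) $F$ is regular and $n\ge n_0$, where $n_0$ depends only on $\alpha/\beta$ and $F$.*

The idea behind (a) is as follows. In an auction there is one object to allocate in every state, and Border's condition need only be checked on level sets. Here the amount to be divided varies with the state, so we need an argument that handles all sets $S$ at once.

First charge each peer a Clarke tax, computed as if his parameter were $a_i$. This leaves a deficit in each state, and a residual expected payment for each peer. The MHR condition says that this residual payment grows no faster than $a_i^k$. Now imagine one extra peer, with parameter in $S$, and exchange him in turn with each of $n$ peers whose parameters are outside $S$. A deterministic inequality compares the original deficit with the amounts available in the $n$ new states. Taking expectations and using the budget equation gives (6).

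### B. A Numerical Example

Take the file sharing example of [1], in which $F$ is uniform, $u(Q)=\frac23\sqrt Q$ and $c(n,Q)=Q$. Here $k=1$, and one of our units of cost is $2/9$ of a unit of $Q$. It is shown in [1] that the optimal welfare exceeds that of the fixed fee scheme by a factor $1+7/(9n)+O(n^{-2})$. By Theorem 1(a), the whole difference can be obtained without money, for every $n$.

For $n=2$ the contributions can be written down. We have $a(\theta)=((1+\mu)\theta-\mu)^+$. A peer is admitted with probability $1/(1+\mu)$, and his $a_i$ is then uniform on $[0,1]$. For an admitted peer, (4) gives
$$P=\frac1{1+\mu}\Big(\frac{a^2}2+\mu a+\frac{\mu}{2(1+\mu)}\Big).$$
Equality in (2) reduces to $8\mu^2+17\mu=3$, so $\mu\approx0.164$. A peer admitted alone supplies the whole cost $a_i^2/2$. When both are admitted, let peer 1 supply
$$x_1=\frac{(a_1+a_2)^2}{4}+(a_1-a_2)\Big[\Big(\mu-\frac18\Big)(a_1+a_2)+\Big(\frac34-3\mu\Big)a_1a_2\Big],$$
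and define $x_2$ symmetrically. Then $x_1+x_2=(a_1+a_2)^2/2=c$, and
$$\int_0^1x_1\,da_2=\frac{1-\mu}2a_1^2+\mu a_1+\frac18-\frac\mu3 .$$
Since $\frac18-\frac\mu3=\frac{\mu}{2(1+\mu)}$, the expected contribution is $P$. The second term of $x_1$ is at most $(\frac1{16}+\frac\mu4)(a_1+a_2)^2$ in absolute value. So each of two admitted peers supplies between 29% and 71% of the files.

## IV. The Greatest Possible Value of Money

By Theorem 1(c), money eventually has no value for any fixed regular distribution. This is not uniform in $F$. For each large $n$ there are distributions, including regular ones, for which most of the welfare depends on money.

***Theorem 2:*** *Suppose Assumption 1 holds, and let $\rho=\alpha/\beta$. As $n\to\infty$,*
$$\sup_{F\in\mathcal F}\frac{\Phi_n(F)}{\Psi_n(F)}=(\kappa+o(1))(\ln n)^{\rho},\qquad \kappa=\max_{t>0}\frac{1-e^{-t}}{t^{\rho}}. \tag{7}$$
*The supremum over regular $F\in\mathcal F$ is $\Theta((\ln n)^\rho)$.*

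For the utility and cost of Section III-B, (7) is about $0.638\sqrt{\ln n}$. The upper bound is proved in Appendix IV and the lower bounds in Appendix V. The lower bounds use only $x_i\ge0$ and $\sum_ix_i\ge C(q)$. They therefore remain valid if a surplus is allowed and excluded peers may be charged.

Here is a heuristic account. Suppose that ordinary peers can be made to pay a total of 1 per unit of quality. Their total value per unit of quality can then be as large as $L=\ln n$. Suppose also that very keen peers appear on rare occasions and generate an expected surplus $W$.

Without money, the two kinds of occasion must be financed separately, and welfare is of order $L+W$. With money, $W$ can be spent on ordinary occasions, where it buys quality of order $W^\rho$ and welfare of order $LW^\rho$. The ratio is greatest when $W$ is of order $L$, and is then of order $L^\rho$. The constant $\kappa$ comes from finding the distribution of ordinary peers for which collecting fees does the most harm through exclusion.

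## V. Conclusion

We have compared the best mechanism that can be paid for in kind with the best mechanism that uses money, for power utility and cost functions. Under a monotone hazard rate they are equally good whenever $\beta\ge2\alpha$ or $n\ge n_0(\alpha/\beta)$. In the worst case they differ by the factor (7).

Some questions remain. We have not settled the MHR case with $\beta<2\alpha$ and $n<n_0$, nor found the leading constant for regular distributions. Outside the example, the shares in Theorem 1 come from a separation argument, and a simple formula for them would be useful. As in [1], individual rationality holds in expectation over the other peers' parameters, so peers must commit before learning their shares. Finally, our results do not cover the wireless model of [1], in which cost depends on the number of peers admitted.

## Appendix I: Derivation of the Optimal Mechanism

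Suppose $F$ is regular. For any $\mu\in[0,1]$, the function $\theta-\mu H(\theta)=(1-\mu)\theta+\mu g(\theta)$ is nondecreasing, and strictly increasing if $\mu<1$. So (5), with equality in (4), is admissible.

Define the Clarke tax
$$p(a,B)=\int_0^a ks(s+B)^{k-1}ds=a(a+B)^k-\xi(a+B)+\xi(B),\qquad p_i=p(a_i,B_i). \tag{8}$$
Since $s+B\ge(s/a)(a+B)$ for $0\le s\le a$, we have $\xi(a+B)-\xi(B)\ge a(a+B)^k/\gamma$. Hence
$$0\le p_i\le\rho a_iA^k. \tag{9}$$
The deficit left by these taxes is
$$D=c-\sum_ip_i=(n-1)\xi(A)-\sum_i\xi(B_i)=\frac1\gamma\sum_iB_i(A^k-B_i^k). \tag{10}$$
It is nonnegative, and positive if at least two of the $a_i$ are positive.

Let $\mu<1$. For $\theta>\bar\theta$ we have $V(\theta)=E(a(\theta)+B_1)^k$ and $P(\theta)=\int_{[\bar\theta,\theta]}s\,dV(s)$, where $dV$ includes the jump of $V$ at $\bar\theta$. Substituting $s=a(s)+\mu H(s)$ gives
$$P(\theta)=Ep(a(\theta),B_1)+R(\theta),\qquad R(\theta)=\mu\int_{[\bar\theta,\theta]}H\,dV. \tag{11}$$
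We set $R=0$ on $[0,\bar\theta]$, so that the first identity holds for all $\theta$.

*Proof of Lemma 1:* The expected budget surplus is $E[q\sum_i\pi_ig(\theta_i)-C(q)]$, which is continuous in $\mu\in[0,1]$ by bounded convergence. At $\mu=0$ it equals $-ED<0$, by (11). At $\mu=1$ it equals $E\xi(A)>0$. Choose $\mu\in(0,1)$ to make it zero.

By (4) and (1), the welfare $W$ of any admissible mechanism satisfying (2) obeys
$$(1-\mu)W\le E\Big[q\sum_i\pi_i\big((1-\mu)\theta_i+\mu g(\theta_i)\big)-C(q)\Big]\le E\xi(A).$$
Both inequalities are equalities for (5). ■

For this $\mu$, the budget equation reads
$$nER(\theta_1)=ED>0. \tag{12}$$

## Appendix II: Proof of Lemma 2

*Proof:* Necessity follows from $\sum_ix_i1\{\theta_i\in S\}\le c\,1\{\theta_i\in S\text{ for some }i\}$.

Suppose (6) holds. Since $P=0$ on $[0,\bar\theta]$, it then holds for all Borel $S\subseteq[0,1]$. The payment rules with $x_i\ge0$ and $\sum_ix_i=c$ form a convex, weakly compact set in $L^2$. Its image $\mathcal K\subset L^2(F)$ under $x\mapsto\sum_iE[x_i\mid\theta_i=\cdot\,]$ is also convex and weakly compact. If $nP\notin\mathcal K$, separation gives a $\phi\in L^2(F)$ with
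$$nE[\phi(\theta_1)P(\theta_1)]>\max_xE\sum_i\phi(\theta_i)x_i=E\big[c\max_i\phi(\theta_i)\big].$$
By approximation we may take $\phi$ bounded. Since $nEP=Ec$, we may add a constant to make it nonnegative. Applying (6) to $S=\{\phi>h\}$ and integrating over $h>0$ now gives a contradiction. So $nP\in\mathcal K$.

Averaging over permutations of the peers gives a rule with $P_i=P$ almost everywhere, for each $i$. Excluded peers pay nothing almost surely, because their payments are nonnegative with mean zero.

It remains to deal with null sets. Wherever (3) fails, divide $c$ equally among the admitted peers, noting that $c=0$ if there are none. Let $Z\subset(\bar\theta,1]$ be the null set on which some $P_i$ differs from $P$. For $\theta\in(\bar\theta,1]\setminus Z$, (3) implies
$$E[c\,1\{B_1=0\}\mid\theta_1=\theta]\le P(\theta)\le E[c\mid\theta_1=\theta].$$
By continuity this also holds on $Z$. A peer with parameter in $Z$ can thus be given expected payment $P(\theta)$ by charging him all of $c$ when he is admitted alone, and a suitable fraction of $c$, depending on $\theta$, otherwise. Do this at profiles with exactly one coordinate in $Z$, and divide the remainder equally among the other admitted peers. Expected payments at parameters outside $Z$ are unchanged. ■

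## Appendix III: Proof of Theorem 1

Fix a Borel set $S\subseteq(\bar\theta,1]$. Let $T=[0,1]\setminus S$, and let $N$ be the number of peers with $\theta_i\in S$. Define
$$R_S=E[R(\theta_1)1\{\theta_1\in S\}],\qquad K_S=E\Big[\Big(c-\sum_{i:\theta_i\in S}p_i\Big)1\{N\ge1\}\Big],$$
and define $R_T$ similarly. By (11), condition (6) is equivalent to
$$nR_S\le K_S. \tag{13}$$

### A. An Exchange Inequality

Suppose one peer has $a_i=a$ and the other $a_j$ sum to $B$. The cost that remains after he pays his Clarke tax is
$$K(B,a)=\rho(a+B)^\gamma-p(a,B)=B(B+a)^k-\xi(B).$$

*Lemma 3:* Suppose $0<k\le1$, $a_0>0$ and $a_1,\dots,a_n\ge0$. Let $B_i$ and $D$ be computed from $a_1,\dots,a_n$. Then
$$D\le\sum_{i=1}^n\min\{1,(a_i/a_0)^k\}\,K(B_i,a_0).$$

*Proof:* By concavity, $(B+a)^k-B^k\ge ka(B+a)^{k-1}$. Therefore
$$\gamma K(B,a)\ge kB(B+a)^k\Big(1+\frac a{B+a}\Big)\ge kB(B+2a)^k .$$
Also $\min\{1,a_i/a_0\}(B_i+2a_0)\ge\min\{B_i,2a_i\}$. The case $A=0$ is trivial, and by homogeneity we may take $A=1$. In view of (10), it suffices to prove $\sum_ie_i\le0$, where
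$$e_i=B_i\big(1-B_i^k-k\min\{B_i,2a_i\}^k\big).$$

If $a_i\le\frac12$, then $a_i\le B_i$ and $1-B_i^k\le ka_iB_i^{k-1}\le ka_i^k$, so $e_i\le0$. We may therefore suppose $a_1>\frac12$. Put $b=B_1<\frac12$, so that $e_1=b-\gamma b^\gamma$. If $b=0$ there is nothing to prove.

Suppose first that another $a_j$, say $a_2$, is at least $\frac13$. Then $e_2=B_2-\gamma B_2^\gamma$. Since $B_1+B_2\ge1$, convexity gives $B_1^\gamma+B_2^\gamma\ge2^{-k}(B_1+B_2)$. As $2^k\le1+k=\gamma$, we obtain $e_1+e_2\le0$, and the remaining $e_i$ are nonpositive.

Otherwise $a_j<\frac13$ for all $j\ge2$. Using $\sum_iB_i=n-1$ and $1-B_j^\gamma\le\gamma a_j$, we have
$$\sum_iB_i(1-B_i^k)=\sum_{j\ge2}(1-B_j^\gamma)-b^\gamma\le\gamma b-b^\gamma .$$
Moreover $B_j\ge1-b$ for $j\ge2$, and $\sum_{j\ge2}a_j^k\ge b^k$. Hence
$$\sum_ie_i\le\gamma b(1-b^k)-k(1-b)(2b)^k .$$
The inequality $\sinh kt\le k\sinh t$, with $b=e^{-2t}$, gives $1-b^k\le k(1-b)b^{(k-1)/2}$. So it is enough that $\gamma b^{(1-k)/2}\le2^k$. As $b<\frac12$, this follows from $\gamma\le2^{\gamma/2}$, which holds because $(\ln\gamma)/\gamma$ is increasing on $[1,2]$. ■

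### B. Proof of (a)

The condition $\beta\ge2\alpha$ means that $k\le1$. By (11), $R$ is nondecreasing. For $\theta>\bar\theta$, the ratio $R(\theta)/V(\theta)$ is the average of $\mu H$ over $[\bar\theta,\theta]$ with respect to $dV$, and so is nonincreasing under MHR. The ratio $V(\theta)/a(\theta)^k=E(1+B_1/a(\theta))^k$ is also nonincreasing. Thus $R/a^k$ is nonincreasing on $(\bar\theta,1]$.

For $\theta_0\in S$ and $a_0=a(\theta_0)$, it follows that $R(\theta_i)\ge R(\theta_0)\min\{1,(a_i/a_0)^k\}$ for every $\theta_i$. Lemma 3 now gives
$$R(\theta_0)\,D\le\sum_{i=1}^nR(\theta_i)\,K(B_i,a_0).$$

Let $\theta_0$ be a further independent sample from $F$. Multiply by $1\{\theta_0\in S;\ \theta_1,\dots,\theta_n\in T\}$ and take expectations. Since $B_i$ does not involve $\theta_i$, the $i$th term on the right factorizes. Renaming $\theta_0$ as $\theta_i$ in its second factor, we obtain
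$$R_S\,E[D1\{N=0\}]\le R_T\,E\Big[\Big(c-\sum_{i:\theta_i\in S}p_i\Big)1\{N=1\}\Big]\le R_TK_S .$$
The last step uses $c-\sum_{i:\theta_i\in S}p_i\ge D\ge0$. The same fact gives $R_S\,E[D1\{N\ge1\}]\le R_SK_S$. Adding, we find $R_S\,ED\le(R_S+R_T)K_S$. By (12), $ED=n(R_S+R_T)>0$, and (13) follows. ■

### C. Proof of (b) and (c)

Let $m=Ea_1$. We first show that
$$H\le\Lambda H(\bar\theta)\ \text{ on }[\bar\theta,1],\qquad \bar\theta\le\Lambda m,\qquad \|a_1\|_{2\gamma}\le\Lambda m, \tag{14}$$
where $\Lambda$ depends only on $\rho$ in case (b), and only on $F$ in case (c). Since $a\ge g^+$, we have $m\ge E[g(\theta_1)1\{\theta_1>s\}]=s(1-F(s))$ for every $s$.

In case (c), this bounds $m$ away from zero, while $a_1,\bar\theta\le1$. Also $H$ is bounded, and $H(\bar\theta)\ge\bar\theta$ implies $H(\bar\theta)\ge\min_\theta\max\{\theta,H(\theta)\}>0$. This proves (14).

In case (b), the first inequality is immediate. Define $s_1$ by $1-F(s_1)=1/e$, so that $s_1\le em$. The function $-\ln(1-F(s))=\int_0^s1/H$ is convex, and its value at $\bar\theta$ is at most $\bar\theta/H(\bar\theta)<1$. Hence $\bar\theta\le s_1$, and $1-F(s)\le e^{-s/s_1}$ for $s\ge s_1$. Since $a_1\le\theta_1$, (14) follows.

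Now rescale so that $m=1$. Below, the constants implied by $\lesssim$ and $\gtrsim$ depend only on $\rho$ and $\Lambda$, and $n$ is large in terms of these. By (11), (14) and Minkowski's inequality, for fixed $a\ge0$,
$$\|a+B_1\|_{2\gamma}\lesssim a+n,\qquad R(\theta)\le\Lambda\bar\theta V(\theta)\lesssim\bar\theta\,(a(\theta)+n)^k. \tag{15}$$

We also need a lower bound on $P$. From (8), $p_1\le a_1(A^k-B_1^k)$. This is at most $a_1^\gamma$ if $k\le1$, and at most $ka_1^2A^{k-1}$ if $k>1$. Hölder's inequality gives $Ep_1\lesssim1+n^{k-1}$, while Jensen's gives $Ec\ge\rho n^\gamma$. So $ER\gtrsim n^k$ by (12), and (15) implies $\bar\theta\gtrsim1$.

By Chebyshev's inequality, $n/2\le B_1\le2n$ with probability at least $\frac12$. For $\theta>\bar\theta$ and $a=a(\theta)$, we therefore have $R(\theta)\ge\bar\theta EB_1^k\gtrsim n^k$. Integrating (8) over $[a/2,a]$ gives $Ep(a,B_1)\gtrsim a^2(a+n)^{k-1}$. Using the first bound for $a\le1$ and the second for $a\ge1$, we conclude that
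$$P(\theta)\gtrsim a(\theta)(a(\theta)+n)^k/n\quad\text{for all }\theta. \tag{16}$$

Let $s_0\le1/(16\Lambda^2)$ be a positive constant to be chosen.

*Small sets:* Suppose $\Pr(\theta_1\in S)\le s_0$. Then $E[a_11\{\theta_1\in S\}]\le\frac14$ by the Cauchy–Schwarz inequality. Put $B'=\sum_{j\ge2}a_j1\{\theta_j\in T\}$ and $N'=\sum_{j\ge2}1\{\theta_j\in S\}$. By the inequalities of Chebyshev and Markov, with probability at least $\frac12$ we have both $B'\ge n/2$ and $N'\le4ns_0$. By (9), symmetry and (15),
$$K_S\ge\rho E\Big[A^k1\{N\ge1\}\sum_{j:\theta_j\in T}a_j\Big]=n\rho E\Big[1\{\theta_1\in S\}\frac{A^kB'}{1+N'}\Big]\gtrsim\frac n{1+4ns_0}\,nR_S .$$
The implied constant does not depend on $s_0$. We can thus fix $s_0$ so small that (13) holds for all large $n$.

*Large sets:* Suppose $\Pr(\theta_1\in S)>s_0$. Condition on $\theta_1$, apply the Cauchy–Schwarz inequality, and use (15) and (16). This gives
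$$E[c1\{N=0\}]=n\rho E[a_1A^k1\{N=0\}]\lesssim n(1-s_0)^{(n-1)/2}\;nE[P(\theta_1)1\{\theta_1\in T\}].$$
For large $n$, the left side is therefore at most $nE[P(\theta_1)1\{\theta_1\in T\}]$. Subtracting from $Ec=nEP$ gives (6). ■

## Appendix IV: The Upper Bound in Theorem 2

### A. Two Lemmas

Write $L=\ln n$ and $v(z)=F^{-1}(1-z)$. The *rank* $z_i=1-F(\theta_i)$ is uniform on $[0,1]$, and $\theta_i=v(z_i)$. Let $N(z)$ be the number of peers of rank at most $z$. Given a cutoff $\zeta\in(0,1)$, call peer $i$ *keen* if $z_i\le\zeta$, and *ordinary* otherwise. Let $\mathcal E$ be the event that there is no keen peer, and put
$$r(z)=nzv(z),\qquad G(z)=n\int_\zeta^zv(s)\,ds,\qquad X=\sum_{i\text{ ordinary}}\theta_i,\qquad Y=\sum_{i\text{ keen}}\theta_i .$$
Note that $EX=G(1)$, and that $1/\rho$ and $\gamma$ are conjugate exponents.

*Lemma 4:* Suppose $\lambda\ge0$, $\zeta\le\zeta'\le1$, and $\lambda G(z)+r(z)\le\sigma\min\{1,z/\zeta'\}$ on $[\zeta,1]$. Then every admissible mechanism satisfies
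$$E\sum_{i\text{ ordinary}}(\lambda\theta_i\pi_iq+x_i)\le\frac{\sigma}{n\zeta'}E[qN(\zeta')].$$

*Proof:* Fix $i$. For $0\le h<V_i(v(\zeta))$, let $z(h)=\sup\{z:V_i(v(z))>h\}\in[\zeta,1]$. Integrals in $h$ are over this range. By monotonicity and (4), for almost all $z>\zeta$,
$$V_i(v(z))=\int1\{z<z(h)\}\,dh,\qquad P_i(v(z))\le\int v(z(h))1\{z<z(h)\}\,dh .$$
Consequently
$$nE[(\lambda\theta_i\pi_iq+x_i)1\{z_i>\zeta\}]\le\int(\lambda G+r)(z(h))\,dh\le\frac\sigma{\zeta'}\int\min\{\zeta',z(h)\}\,dh .$$
The last integral is at most $\int_0^{\zeta'}V_i(v(z))\,dz\le E[q1\{z_i\le\zeta'\}]$. Sum over $i$. ■

*Lemma 5:* Suppose $n\zeta\le1$.

(i) For any function $\phi\ge0$,
$$E\Big(\sum_{i\text{ keen}}\phi(\theta_i)\Big)^\gamma\le e^{n\zeta(e^k-1)}\,nE[\phi(\theta_1)^\gamma1\{z_1\le\zeta\}].$$

(ii) If $r\le\sigma$ on $[\zeta,1]$, then $\|X-EX\|_\gamma=O(\sigma/(n\zeta))$, with a constant depending only on $\rho$.

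*Proof:* For (i), use $(\sum\phi(\theta_i))^\gamma\le N(\zeta)^k\sum\phi(\theta_i)^\gamma$. Given that one particular peer is keen, $N(\zeta)=1+N'$ with $N'$ binomial, and $E(1+N')^k\le Ee^{kN'}\le e^{n\zeta(e^k-1)}$.

For (ii), the independent summands $\theta_i1\{z_i>\zeta\}$ are at most $\sigma/(n\zeta)$. Their variances add up to at most $n\int_\zeta^1(\sigma/(nz))^2dz\le(\sigma/(n\zeta))^2$. Integrate Bernstein's tail inequality. ■

For the rest of this appendix, fix a small $\epsilon>0$ and let $n$ be large in terms of $\epsilon$. Put
$$\zeta=\epsilon/n,\qquad\sigma=\max_{[\zeta,1]}r,\qquad w^\gamma=nE[\theta_1^\gamma1\{z_1\le\zeta\}].$$
We write $\eta$ for any positive quantity that depends only on $\rho$ and $\epsilon$ and tends to zero with $\epsilon$. Constants in $O_\epsilon(\cdot)$ depend only on $\rho$ and $\epsilon$. In particular, neither depends on $F$ or $n$.

### B. What Can Be Obtained With Money

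Consider an admissible mechanism satisfying (2). Let $Y'=Y+(\sigma/\epsilon)N(\zeta)$ and $y=\|Y'\|_\gamma$. Lemma 5(i) and Minkowski's inequality give $y\le(1+\eta)(w+\sigma/\epsilon)$.

Apply Lemma 4, with $\lambda=0$ and $\zeta'=\zeta$, to the ordinary peers, and individual rationality to the keen ones. This gives $EC(q)\le E[qY']$. By Hölder's inequality, $\|q\|_{1/\rho}\le(y/\rho)^k$. Since $Y'=0$ on $\mathcal E$, we also have
$$E[C(q)1_{\mathcal E}]\le E[(qY'-C(q))1_{\mathcal E^c}]\le y^\gamma/\gamma .$$
Using Jensen's inequality on $\mathcal E$, and Hölder's on $\mathcal E^c$ with $\Pr(\mathcal E^c)\le\epsilon$, we obtain
$$Eq\le k^{-\rho}y^k+\epsilon^{1/\gamma}(y/\rho)^k .$$
The welfare is at most $E[q(X+Y')]\le G(1)Eq+\|q\|_{1/\rho}(\|X-EX\|_\gamma+y)$. By Lemma 5(ii),
$$\Phi_n\le(1+\eta)k^{-\rho}G(1)(w+\sigma/\epsilon)^k+O_\epsilon((w+\sigma)^\gamma). \tag{17}$$

### C. What Can Be Obtained in Kind

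A *quota mechanism* forms disjoint groups of peers and gives group $j$ a unit price $\phi_j$ and a quota $m_j$. Put $b=\sum_jm_j\phi_j$ and $q_0=(b/\rho)^k$, so that $C(q_0)=bq_0$. A member of group $j$ volunteers if he declares at least $\phi_j$. If every group meets its quota, quality $q_0$ is built, and the $m_j$ lowest-numbered volunteers in group $j$ are admitted and contribute $\phi_jq_0$ each. Otherwise nothing is built.

This mechanism satisfies (3). Truth telling is dominant, and no realized net benefit is negative. Under (3), welfare is the sum of the expected net benefits.

*A crude bound:* Let $z^*\in[\zeta,1]$ satisfy $r(z^*)=\sigma$. Give a group of $n_1=\lceil n/2\rceil$ peers the price $v(z^*)$ and the quota $\lceil n_1z^*/2\rceil$. Give the remaining peers price zero and a quota equal to their number. Then $b\ge\sigma/4$. The first group meets its quota with probability at least $\epsilon/12$, by the Paley–Zygmund inequality and $n_1z^*\ge\epsilon/2$. Put $M=nE\theta_1$. Counting only the second group's benefit,
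$$\Psi_n\ge\frac{\epsilon}{36}M\Big(\frac\sigma{4\rho}\Big)^k. \tag{18}$$

*A choice of prices:* Let $z_0=\epsilon^{-4}/n$. Let $(\bar G,\bar r)$ maximize $G^{1-\rho}r^\rho$ over the convex hull of the curve $\{(G(z),r(z)):z_0\le z\le1\}$. Put $\hat G=\bar G/(1-\rho)$ and $\hat r=\bar r/\rho$, which are positive. The first-order condition is
$$G(z)/\hat G+r(z)/\hat r\le1\qquad(z_0\le z\le1).$$
Since $r(z)=zG'(z)$, this says that $z^{\hat r/\hat G}(\hat G-G(z))$ is nondecreasing on $[z_0,1]$. Compare its values at $z_0\ge1/n$ and at 1, and put $t=L\hat r/\hat G$. As $G(z_0)\le\sigma\ln(z_0/\zeta)$, we obtain
$$G(1)\le\hat G(1-e^{-t})+G(z_0)\le\kappa L^\rho\hat G^{1-\rho}\hat r^{\rho}+O_\epsilon(\sigma). \tag{19}$$

By Carathéodory's theorem, $(\bar G,\bar r)$ is a convex combination $\sum_{j=1}^3\lambda_j(G(s_j),r(s_j))$ with $s_j\in[z_0,1]$. Use three groups, with sizes, prices and quotas
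$$n_j=\lceil((1-4\epsilon)\lambda_j+\epsilon)n\rceil,\qquad\phi_j=v(s_j),\qquad m_j=\lceil(1-2\epsilon)n_js_j\rceil .$$
For large $n$ we have $\sum_jn_j\le n$, and any other peers are excluded. Since $n_js_j\ge\epsilon^{-3}$, we have $(1-6\epsilon)\lambda_jns_j\le m_j\le n_js_j$. Thus $(1-6\epsilon)\bar r\le b\le\sigma$.

Given $\mathcal E$, the number of volunteers in group $j$ has mean at least $(1-\epsilon)n_js_j$ and variance at most $n_js_j$. By Chebyshev's inequality, the group misses its quota with conditional probability at most $\epsilon$. So with probability at least $1-4\epsilon$, the event $\mathcal E$ occurs and the system is built. Given $\mathcal E$ and the set of volunteers, a volunteer in group $j$ has mean parameter $G(s_j)/(n(s_j-\zeta))\ge G(s_j)/(ns_j)$. The contribution of $\mathcal E$ to expected welfare is therefore at least
$$(1-4\epsilon)(1-6\epsilon)\bar Gq_0-C(q_0)\ge(1-\eta)\hat G\hat r^k/\gamma-O(\sigma^\gamma). \tag{20}$$

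*Adding a sponsor:* Let $\tau=\sigma\max\{1/\epsilon,\ \gamma^{1/k}/\rho\}$. Then $\tau\ge v(\zeta)$ and $\xi(\tau)\ge\tau q_0$. Let $U_i(\theta)$ be peer $i$'s expected net benefit in this quota mechanism, given that all other parameters are at most $\tau$. It is zero if he is in no group, and otherwise has the form $\omega_i(\theta-\phi_j)^+$ with $0\le\omega_i\le q_0$.

The function $\tau q-C(q)$ decreases from $\xi(\tau)$ to 0 on $[\tau^k,(\tau/\rho)^k]$. Choose $q_i$ in this interval with $\tau q_i-C(q_i)=U_i(\tau)$, and define a mechanism as follows.

- If no declaration exceeds $\tau$, run the quota mechanism.
- If only peer $i$'s declaration exceeds $\tau$, build quality $\max\{q_i,\theta_i^k\}$, admit him alone, and charge him the whole cost.
- If two or more declarations exceed $\tau$, build nothing.

This satisfies (3). If another peer declares more than $\tau$, peer $i$ obtains zero whatever he declares. Otherwise, a declaration of at most $\tau$ gives him at most $U_i(\theta)$ in expectation. A declaration above $\tau$ gives him at most $\tilde U_i(\theta)=\max_{q\ge q_i}\{\theta q-C(q)\}$. Now $\tilde U_i(\tau)=U_i(\tau)$, and $\tilde U_i$ has slope at least $q_i\ge q_0$. So a truthful declaration obtains $\max\{U_i(\theta),\tilde U_i(\theta)\}$. The mechanism is admissible, and no realized net benefit is negative.

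On $\mathcal E$ the quota mechanism is run, so (20) still applies. A sponsor with $\theta_i\ge\tau/\rho$ obtains $\xi(\theta_i)$. Sponsors thus add at least $(1-\epsilon)(w^\gamma-\epsilon(\tau/\rho)^\gamma)/\gamma$ to expected welfare. Hence
$$\Psi_n\ge(1-\eta)J-O_\epsilon(\sigma^\gamma),\qquad J=(\hat G\hat r^k+w^\gamma)/\gamma. \tag{21}$$

### D. Comparison

By the weighted arithmetic–geometric mean inequality,
$$J=(1-\rho)\hat G\hat r^k+\rho\,\frac{w^\gamma}k\ge k^{-\rho}\hat G^{1-\rho}\hat r^\rho w^k. \tag{22}$$
Choose $\Lambda\ge\epsilon^{-2}$, depending only on $\rho$ and $\epsilon$, so large that the error term in (21) is at most $\epsilon J$ whenever $w>\Lambda\sigma$.

If $w>\Lambda\sigma$, then (17), (19) and (22) give $\Phi_n\le(1+\eta)\kappa L^\rho J+O_\epsilon(J)$, while $\Psi_n\ge(1-\eta)J$. If $w\le\Lambda\sigma$, then (17) gives $\Phi_n=O_\epsilon(M\sigma^k)$, because $G(1)\le M$ and $\sigma\le M$. By (18), $\Phi_n=O_\epsilon(\Psi_n)$. In both cases
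$$\Phi_n/\Psi_n\le(1+\eta)\kappa L^\rho+O_\epsilon(1),$$
uniformly in $F$. Divide by $L^\rho$, let $n\to\infty$, and then let $\epsilon\to0$. ■

## Appendix V: The Lower Bounds in Theorem 2

We keep the notation of Appendix IV-A. Distributions now depend on $n$. Any continuously differentiable $v$ on $[0,1]$ with $v'<0$ and $v(1)=0$ defines, after rescaling, a member of $\mathcal F$.

### A. A Mechanism That Uses Money

*Lemma 6:* Suppose $\tau=v(\delta/n)$, where $\delta>0$ tends to zero, and put $W=\delta\xi(\tau)$. Then
$$\Phi_n\ge(1-o(1))(W/\rho)^\rho\;nE[\theta_11\{\theta_1\le\tau\}].$$

*Proof:* Define $q_0$ by $C(q_0)+\delta\tau q_0=W$. Then $q_0\le(W/\rho)^\rho=(\delta/k)^\rho\tau^k=o(\tau^k)$. So $\delta\tau q_0=o(W)$ and $q_0=(1-o(1))(W/\rho)^\rho$.

If no declaration exceeds $\tau$, build quality $q_0$ and admit everyone free of charge. If exactly one does, build quality $\tau^k$, admit that peer alone, and charge him $\tau(\tau^k-q_0)$. Otherwise build nothing. Truth telling is dominant and net benefits are nonnegative.

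With $p_0=F(\tau)^{n-1}=1-o(1)$, the expected budget surplus is at least $p_0[\delta(\xi(\tau)-\tau q_0)-C(q_0)]=0$. So (2) holds, and welfare is at least the sum of the expected net benefits. This sum is at least $p_0q_0\,nE[\theta_11\{\theta_1\le\tau\}]$. ■

### B. The Constant $\kappa$

Let $t$ attain the maximum in (7). Put $\hat G=L/t$, $\zeta=n^{-2}$ and $\zeta'=L/n$, and define $\ell$ by $\xi(\ell)=n\rho\hat G$. For large $n$, the function
$$v_0(z)=\begin{cases}\ell,&z\le\zeta,\\ \max\{nz,L\}^{-1-1/\hat G},&z>\zeta,\end{cases}$$
is positive and nonincreasing, and $n\int_\zeta^1v_0=(1-e^{-t}+o(1))\hat G$. Choose a continuously differentiable $v\le v_0$ with $v'<0$ and $v(1)=0$, so close to $v_0$ that
$$v((1-1/n)\zeta)\ge(1-1/n)\ell,\qquad n\int_\zeta^1(v_0-v)\le1 .$$
Lemma 6, with $\delta=(1-1/n)/n$, has $W=(1-o(1))\rho\hat G$ and gives
$$\Phi_n\ge(1-e^{-t}-o(1))\,\hat G^{1+\rho}. \tag{23}$$

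Now consider any admissible mechanism with $x_i\ge0$ and $\sum_ix_i\ge C(q)$. All estimates below are uniform over such mechanisms. Let
$$U=E\sum_{i\text{ ordinary}}\theta_i\pi_iq,\qquad\Pi=E\sum_{i\text{ ordinary}}x_i .$$
For $\zeta\le z\le\zeta'$, both $G(z)$ and $r(z)$ are at most $z/\zeta'$. For $z\ge\zeta'$, we have $r(z)\le(nz)^{-1/\hat G}$ and $G(z)\le1+\hat G(1-(nz)^{-1/\hat G})$. Lemma 4 therefore applies with $\lambda=1/\hat G$ and $\sigma=1+1/\hat G$. Writing $Z=N(\zeta')/L$, we obtain
$$U/\hat G+\Pi\le(1+1/\hat G)E[qZ]. \tag{24}$$
Since $N(\zeta')$ is binomial with mean $L$, we have $\|Z\|_s\to1$ for each fixed $s\ge1$.

On $\mathcal E$ the ordinary peers cover the cost, and elsewhere their payments are nonnegative. Hence $E[C(q)1_{\mathcal E}]\le\Pi$. This is the step that fails when money is available. By Hölder's inequality,
$$E[qZ1_{\mathcal E}]\le(1+o(1))(\Pi/\rho)^\rho .$$

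Lemma 5(i) gives $E\xi(Y)\le(1+o(1))\rho\hat G$. Also $\|X\|_\gamma=O(L)$, since $X$ is a sum of independent variables in $[0,1]$ with total mean $O(L)$. Individual rationality gives $EC(q)\le E[q(X+Y)]$, so $\|q\|_{1/\rho}=O(L^k)$. As $\Pr(\mathcal E^c)\le1/n$,
$$E[qZ1_{\mathcal E^c}]\le\|q\|_{1/\rho}\|Z\|_{2\gamma}\,n^{-1/(2\gamma)}=o(1).$$

Substitute these two bounds in (24). Since $\Pi=C((\Pi/\rho)^\rho)$, (1) gives
$$U/\hat G\le\xi(1+o(1))+o(1)=1-\rho+o(1).$$
The welfare is at most $U+E[qY-C(q)]\le U+E\xi(Y)\le(1+o(1))\hat G$. Together with (23), this yields
$$\Phi_n/\Psi_n\ge(1-e^{-t}-o(1))(L/t)^\rho=(\kappa-o(1))L^\rho,$$
which completes the proof of (7). ■

### C. Regular Distributions

Fix $d$ with $1/\gamma<d<\min\{1,1/k\}$. Put $\delta=L^{-1/(d\gamma-1)}$, which tends to zero, and
$$v(z)=\frac{1-z}{(nz+\delta)^d+nz}.$$
The function $\phi(y)=y(y+\delta)^{-d}$ is increasing and concave, and so is $\psi=\phi/(1+\phi)$. Hence $r(z)=(1-z)\psi(nz)$ is concave, and $r\le1$. Since $g(v(z))=r'(z)/n$, the distribution is regular.

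In Lemma 6 we have $\tau=\Theta(\delta^{-d})$, $W=\Theta(L)$ and $nE[\theta_11\{\theta_1\le\tau\}]=\Omega(L)$. So $\Phi_n=\Omega(L^{1+\rho})$.

Now take $\zeta=1/n$ and $N=N(\zeta)$. Ordinary peers have $\theta_i\le1$, and
$$nE[\theta_1^k1\{z_1\le\zeta\}]\le\int_0^1y^{-dk}dy=O(1),\qquad nE[\theta_1^\gamma1\{z_1\le\zeta\}]\le\int_0^1(y+\delta)^{-d\gamma}dy=O(L). \tag{25}$$
Consider an admissible mechanism with $x_i\ge0$ and $\sum_ix_i\ge C(q)$. Let $\hat\theta=\max\{1,\theta_1,\dots,\theta_n\}$. Because payments are nonnegative,
$$E\frac{C(q)}{\hat\theta}\le E\sum_{i\text{ ordinary}}x_i+E\sum_{i\text{ keen}}\frac{x_i}{\theta_i}\le2E[qN].$$
Here the first sum is bounded by Lemma 4, with $\lambda=0$, $\sigma=1$ and $\zeta'=\zeta$, and the second by individual rationality. It follows from (1) that
$$Eq\le E\big[q(1+2N)-C(q)/\hat\theta\big]\le E\big[\hat\theta^k(1+2N)^\gamma\big].$$
We have $\hat\theta^k\le1+\sum_{i\text{ keen}}\theta_i^k$, and $N$ has bounded moments even when we condition on one peer's parameter. So the first part of (25) gives $Eq=O(1)$.

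Finally, the welfare is at most
$$EX\cdot Eq+E\xi(|X-EX|+Y).$$
This is $O(L)$, by $EX\le L$, Lemma 5 and the second part of (25). Thus $\Phi_n/\Psi_n=\Omega(L^\rho)$ for these regular distributions, and Appendix IV supplies the matching upper bound. ■
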